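# SIDE INFORMATION CAN CHANGE THE RATE – SHARP LIMITS FOR THE HAZARD RATIO IN A RANDOMIZED TRIAL

Claude

*Autonomous unpublished manuscript*

Let $\beta$ be the log hazard ratio in a randomized two-arm trial with proportional hazards, in which a positive fraction of each arm remains at risk when follow-up ends. Suppose a baseline covariate $W$ is recorded, with no model for its relation to the outcome. Tan and Peng used empirical likelihood weights to reduce the variance of the Cox estimate by a constant factor. We determine, up to constants not depending on $W$, the shortest length that a confidence interval valid throughout the model can have at any given distribution. We evaluate it when $W$ is a negative power of the standardized survival time plus Gaussian noise. If the distribution of $W$ is known, every rate $n^{-a}$ with $1/2\le a<1$ occurs. For the reciprocal, with no early censoring, the optimal rate is $n^{-2/3}$ for every $\beta$ and every noise level. The weighted Cox estimate, with any fixed constraints on treatment and covariate, stays at $n^{-1/2}$. One data-driven procedure attains all these rates. Independent censoring with positive hazard at time zero limits every covariate to the rate $(n\log n)^{-1/2}$, and this limit is attained.

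*AMS 2000 subject classifications:* Primary 62G15; secondary 62G20, 62N02.

*Keywords and phrases:* Cox regression, covariate adjustment, empirical likelihood, honest confidence interval, lower bound, side information.

## 1. Introduction.

Lu and Tsiatis [9] showed that auxiliary covariates can improve on the partial likelihood in a randomized trial, and characterized a class of regular asymptotically linear estimators of the marginal hazard ratio. Tan and Peng [12] obtained an improvement by inserting the empirical likelihood (EL) weights of Owen [10] into the partial likelihood. Their constraints express the randomization and a known covariate distribution. Ye, Shao and Yi [14] extended covariate adjustment to covariate-adaptive designs, and Dandl and Hothorn [4] approached it through a Gaussian copula. Recent weighting methods for survival outcomes are given by Lou *et al.* [8] and Zhang *et al.* [15]. In the related problem of clustered failure times, Gray and Li [7] found that optimal time weights help little unless the dependence is extreme.

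These works concern the constant in front of $n^{-1/2}$, as does the theory of known marginals of Bickel, Ritov and Wellner [2]. We show that in the trial model of [12, Section 3] the rate itself can be improved, and we find how far. We are not aware of earlier results on faster rates in this model.

We now describe the model. The data are $n$ independent copies of $O=(X,\delta,Z,W)$. The treatment $Z\in\{0,1\}$ has known probabilities $p_z=P(Z=z)>0$ and is independent of a random vector $W$ with distribution $G$. Given $Z=z$, the pair $(X,\delta)$ is distributed as $(T\wedge U,\mathbf 1[T\le U])$, where $T$ and $U$ are independent, $0\le U\le\tau$, and $U=\tau$ with positive probability. On $[0,\tau]$ the cumulative hazard of $T$ is

$$\Lambda_z(t)=e^{\beta z}\Lambda(t),\qquad \Lambda(t)=\int_0^t h_0(x)\,dx,$$

with $h_0$ continuous and $\Lambda(\tau)>0$. The dependence between $(X,\delta)$ and $W$ within each arm is unrestricted. Let $\mathscr Q$ be the set of all such distributions of $O$, and let $\mathscr Q_G$ be the subset with a given $G$. The constraints in [12] are those of $\mathscr Q_G$.

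Fix one of the two models and $\alpha\in(0,1/4)$. Call an interval $I_n$ *honest* if it covers $\beta$ with probability at least $1-\alpha$ under every distribution in the model, at the given sample size. Following the idea of Cai, Low and Xia [3], we measure the best possible precision at $Q$ by

$$L_n(Q)=\inf\big\{\ell:\ Q^n(|I_n|\le \ell)\ge 1/2\ \text{ for some honest } I_n\big\}.$$

The interval may be tuned to $Q$, but honesty prevents it from simply guessing $\beta(Q)$.

Our first result is a formula for the order of $L_n(Q)$. It matches a two-point lower bound to an estimator by duality, as Donoho and Liu [5] and Polyanskiy and Wu [11] do for linear functionals on convex models. Here the functional is nonlinear and the model is not convex. The alternative must have exactly proportional hazards and exactly the required covariate marginals, however strong the dependence is.

Section 2 states the formula and evaluates it for a family of smooth covariates. Section 3 constructs the intervals and estimators. Section 4 contains the proofs.

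## 2. The main results.

Write $\|\cdot\|$ for the $L_2(Q)$ norm and $\Lambda g=\int_0^\tau g\,d\Lambda$. Set

$$y_z(t)=P(X\ge t\mid Z=z),\qquad r_z=p_zy_z,\qquad M(t)=\delta\mathbf 1[X\le t]-\Lambda_Z(t\wedge X).$$

Every $Q\in\mathscr Q$ satisfies the following condition for some $\eta>0$.

**(C)** $r_z(\tau)\ge 2\eta$ and $\Lambda_z(\tau)\ge\eta$ for $z=0,1$.

Under (C) we have $\Lambda_z(\tau)\le\log(1/\eta)$, so $|\beta|$ is bounded in terms of $\eta$.

The side information is a space $\mathscr U$ of square-integrable functions of $(Z,W)$. For $\mathscr Q_G$ it consists of all those with mean zero. For $\mathscr Q$ it consists of those of the form $(Z-p_1)f(W)$. For a bounded Borel function $g$ on $[0,\tau]$, put

$$\phi^g=(2Z-1)e^{-\beta Z}\int_0^\tau \frac{g}{r_Z}\,dM,\qquad \sigma(g)=\min_{u\in\mathscr U}\|\phi^g-u\|.$$

Thus $\sigma^2(g)=E\operatorname{Var}(\phi^g\mid Z,W)$ in $\mathscr Q_G$, and in $\mathscr Q$ one adds $\operatorname{Var}E(\phi^g\mid W)$. When $\Lambda g=1$, the $\phi^g-u$ are influence functions of the kind considered in [9]. Define

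$$\omega_n(Q)=\inf\Big\{\frac{\sigma(g)}{\sqrt n}+\frac{\|g\|_\infty}{n}:\ \Lambda g=1\Big\}.\tag{2.1}$$

**THEOREM 2.1.** *There are positive constants $c,C,n_0$, depending only on $\alpha$ and $\eta$, such that in either model, for every $Q$ satisfying (C) and every $n\ge n_0$,*

$$c\,\omega_n(Q)\le L_n(Q)\le C\,\omega_n(Q).$$

*Moreover, the model contains a $Q'$ such that every estimator of $\beta$ errs by at least $c\,\omega_n(Q)$ with probability at least $1/3$ under $Q$ or under $Q'$.*

Clearly $1/(n\Lambda(\tau))\le\omega_n\le Cn^{-1/2}$, and $\sqrt n\,\omega_n$ decreases to $\inf\{\sigma(g):\Lambda g=1\}$. So the rate $n^{-1/2}$ can be improved exactly when this infimum is zero. That can happen with a noisy covariate.

**EXAMPLE 2.1.** Let $Z,V,\xi,U$ be independent, with $V$ standard exponential and $\xi\sim\mathscr N(0,s^2)$, $s>0$. Let $h_0$ be continuous and positive on $[0,\tau]$, extended as a constant beyond $\tau$. For $\gamma>0$ define $T$ and $W$ by

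$$\Lambda(T)=e^{-\beta Z}V,\qquad W=V^{-\gamma}+\xi .$$

Assume $U\le\tau$, $P(U=\tau)>0$ and $P(U\le t)\asymp t^\kappa$ as $t\downarrow0$, where $0<\kappa\le\infty$. The value $\kappa=\infty$ means that $U$ is bounded away from zero.

For $\gamma=1$ and $h_0=1$, the covariate is a noisy measurement of the speed at which an untreated subject progresses to failure. Put

$$q=\min(2\gamma,\kappa),\qquad 
\rho_n=\begin{cases} n^{-1/2},& q<1,\\ (n\log n)^{-1/2},& q=1,\\ n^{-q/(q+1)},& q>1.\end{cases}$$

**THEOREM 2.2.** *Let $Q$ be as in Example 2.1. The following hold as $n\to\infty$, with constants that may depend on $Q$ and $\alpha$.*

*(a) In the model $\mathscr Q_G$, $L_n(Q)\asymp\rho_n$ for every $\beta$ and every $s$.*

*(b) In the model $\mathscr Q$, $L_n(Q)\asymp\rho_n$ if $\beta=0$, and $L_n(Q)\asymp n^{-1/2}$ if $\beta\ne0$.*

For instance, let $\gamma=1$, $\kappa=\infty$ and $\beta\neq0$. Knowledge of the marginal distribution of $W$ then changes the optimal rate from $n^{-1/2}$ to $n^{-2/3}$.

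Early censoring imposes a limit on all covariates.

**THEOREM 2.3.** *Suppose that under $Q$, given $Z=0$, the censoring time $U$ is independent of $(T,W)$ and $P(U\le t\mid Z=0)\ge c_0t$ on $[0,\tau]$ for some $c_0>0$. Then in either model $L_n(Q)\ge c(n\log n)^{-1/2}$ for large $n$, where $c>0$ does not depend on the covariate.*

This covers exponential censoring of the type simulated in [12], with follow-up stopped at $\tau$. Theorem 2.2 with $\kappa=1$ and $\gamma\ge1/2$ shows that the bound is sharp. The independence is a property of $Q$ only: honesty is still required over the whole model.

COMPARISON WITH EL-WEIGHTING. Let $v=1/r_0+e^{-\beta}/r_1$, $J=\int_0^\tau v^{-1}d\Lambda$ and $g_*=1/(Jv)$. Then $\phi^{g_*}$ is the influence function of the usual Cox estimator, and $\|\phi^{g_*}\|^2=1/J$. The first part of the next result is standard.

**PROPOSITION 2.1.** *Let $u$ be a fixed vector of square-integrable functions of $(Z,W)$, with mean zero and nonsingular covariance. The EL-weighted Cox estimator $\hat\beta_{\rm EL}$ of [12] satisfies $\sqrt n(\hat\beta_{\rm EL}-\beta)\Rightarrow\mathscr N(0,\Sigma)$, where*

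$$\Sigma=\min_a\|\phi^{g_*}-a^\top u\|^2\ \ge\ E\operatorname{Var}(\phi^{g_*}\mid Z,W).$$

*In Example 2.1 the right side is positive, and it tends to $1/J$ as $s\to\infty$.*

So a covariate can change the optimal rate while giving the EL-weighted estimator an arbitrarily small gain.

The variance printed in [12, Theorem 2.4] has the compensator where the martingale $M$ is needed, which is why we restate it. For $\beta=0$, common censoring and $u=Z-p_1$, the printed formula gives $(1-E\delta)/J$, although $u$ is uncorrelated with $\phi^{g_*}$.

## 3. A data-driven procedure.

Let $\mathbb P_n$ be the empirical measure, let $R_z(t)=\mathbb P_n\mathbf 1[Z=z,X\ge t]$, and let $\hat\Lambda_z$ be the Nelson–Aalen estimator in arm $z$. For bounded $g$ and bounded $u\in\mathscr U$, put $B=\|g\|_\infty+\|u\|_\infty$ and

$$D(b)=e^{-b}\hat\Lambda_1g-\hat\Lambda_0g-\mathbb P_nu,\qquad \hat\sigma^2(b)=\mathbb P_n(\hat\phi^g_b-u)^2,$$

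$$\hat\phi_b^g=(2Z-1)e^{-bZ}\Big(\frac{\delta g(X)}{R_Z(X)}-\int_0^X\frac g{R_Z}\,d\hat\Lambda_Z\Big).$$

On the event $\mathcal E=\{R_0(\tau)\wedge R_1(\tau)\ge\eta\}$, let $I_n(g,u)$ be the convex hull of the set of $b$ with

$$|D(b)|\le K\Big(\frac{\hat\sigma(b)}{\sqrt n}+\frac{(1+e^{-b})B}{n}\Big).\tag{3.1}$$

Off $\mathcal E$, let $I_n(g,u)=\mathbb R$.

**PROPOSITION 3.1.** *For a suitable $K=K(\alpha,\eta)$ the following hold.*

*(a) $I_n(g,u)$ is honest for every $n$.*

*(b) For each $\lambda>0$ there are positive $c_\lambda,C_\lambda$, depending only on $\lambda,\alpha,\eta$, with this property. If (C) holds, $\Lambda g>0$ and $B\le c_\lambda\sqrt n\,\Lambda g$, then with probability at least $1-\lambda$ the function $D$ has a unique root and*

$$|I_n(g,u)|\le \frac{C_\lambda}{\Lambda g}\Big(\frac{\|\phi^g-u\|}{\sqrt n}+\frac Bn\Big).$$

We now choose $g$ and $u$ from the data, for real-valued $W$ with known continuous $G$. Let

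$$g_\epsilon(t)=\epsilon^{-1}(1-t/\epsilon)_+,\qquad \epsilon_k=2^{-k}\tau,\qquad \bar g_k=\frac1k\sum_{i=1}^kg_{\epsilon_i}.$$

Call $g_{\epsilon_k}$ and $\bar g_k$ the weights of *level* $k$. The candidates are the weights of levels $k\ge1$ with $2^k\le\sqrt n/\log^2n$. Divide $\mathbb R$ into $m=\lceil n/\log^2n\rceil$ intervals of equal $G$-probability. A *stratum* is a pair consisting of an arm and an interval. Use three disjoint parts of the sample, each of size $\lfloor n/3\rfloor$.

1. From the first part compute $\tilde\beta=\log(\hat\Lambda_1(\tau)/\hat\Lambda_0(\tau))$. For each candidate $g$, average $\hat\phi^g_{\tilde\beta}$ within each stratum, using zero for an empty stratum. Center the resulting function under the known distribution of $(Z,W)$, and call it $u_g$.
2. From the second part compute $\hat\sigma(\tilde\beta)$ for each pair $(g,u_g)$. Let $\hat g$ minimize $\hat\sigma(\tilde\beta)/\sqrt n+2^k/n$, where $k$ is the level of $g$.
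3. From the third part compute the interval $\hat I_n$ for $(\hat g,u_{\hat g})$ and the root $\hat\beta_n$ of $D$.

If there is no candidate, $\tilde\beta$ is undefined, or $\mathcal E$ fails in some part, put $\hat I_n=\mathbb R$. Put $\hat\beta_n=0$ whenever it is undefined.

**THEOREM 3.1.** *The interval $\hat I_n$ is honest over $\mathscr Q_G$. If $Q\in\mathscr Q_G$ is as in Example 2.1 and satisfies (C), then*

$$|\hat I_n|=O_p(\rho_n),\qquad \hat\beta_n-\beta=O_p(\rho_n).$$

*Both statements persist, with $\beta(Q_n)$ in place of $\beta$, under every sequence $Q_n\in\mathscr Q_G$ for which $Q_n^n$ is contiguous to $Q^n$.*

The only inputs besides the data are $G,p_1,\tau,\alpha$ and $\eta$. We have not tuned the constants for practical sample sizes. The faster rates come from the earliest failures, so they rely on the hazards being exactly proportional near time zero.

## 4. Details of the proofs.

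The letters $c,C$ denote positive constants that may change from line to line. We use the standard martingale properties of counting processes [6].

**LEMMA 4.1.** *Suppose $r_z(\tau)\ge\eta'$ for $z=0,1$, where $0<\eta'\le\eta$. After multiplication by $\mathbf 1_{\mathcal E}$, each of*

$$\sqrt n\,\big|e^{-\beta z}\hat\Lambda_zg-\Lambda g\big|,\qquad n\big|D(\beta)-\mathbb P_n(\phi^g-u)\big|,$$
$$\sqrt n\,\|\hat\phi^g_\beta-\phi^g\|_\infty,\qquad \sqrt n\,\big|\hat\sigma(\beta)-\|\phi^g-u\|\big|$$

*has second moment at most $C\bar B^2$, where $\bar B=(1+e^{-\beta})B$ and $C$ depends only on $\eta'$.*

PROOF. The process $\bar M_z=\mathbb P_n(\mathbf 1[Z=z]M)$ is a martingale for the usual filtration, which ignores $W$. Its predictable variation is $n^{-1}\int R_z\,d\Lambda_z$, and $\Lambda_z(\tau)\le\log(1/\eta')$. The process $\tilde R_z=R_z\vee\eta'$ is predictable. By the Dvoretzky–Kiefer–Wolfowitz inequality,

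$$E\|1/\tilde R_z-1/r_z\|_\infty^2\le C/n .$$

On $\mathcal E$ we have $d(\hat\Lambda_z-\Lambda_z)=d\bar M_z/\tilde R_z$, and hence

$$D(\beta)-\mathbb P_n(\phi^g-u)=\sum_z(2z-1)e^{-\beta z}\int_0^\tau g\Big(\frac1{\tilde R_z}-\frac1{r_z}\Big)d\bar M_z .$$

The martingale isometry gives the first two bounds. The third follows from Doob's inequality, since on $\mathcal E$

$$\|\hat\phi^g_\beta-\phi^g\|_\infty\le\sum_z\Big(C\bar B\Big\|\frac1{\tilde R_z}-\frac1{r_z}\Big\|_\infty+e^{-\beta z}\sup_t\Big|\int_0^t\frac{g}{\tilde R_z^{2}}\,d\bar M_z\Big|\Big).$$

Finally, for bounded $f$ with $\|f\|>0$,

$$E\big((\mathbb P_nf^2)^{1/2}-\|f\|\big)^2\le \operatorname{Var}(\mathbb P_nf^2)/\|f\|^2\le\|f\|_\infty^2/n .$$

The left side is zero if $\|f\|=0$. Taking $f=\phi^g-u$ and using the third bound gives the fourth. □

On $\mathcal E$ we have $\hat\Lambda_z(\tau)\le1/\eta$, so that

$$\|\hat\phi_b^g\|_\infty\le C(1+e^{-b})\|g\|_\infty,\qquad \|\hat\phi^g_b-\hat\phi^g_\beta\|_\infty\le C|e^{-b}-e^{-\beta}|\,\|g\|_\infty.\tag{4.1}$$

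PROOF OF PROPOSITION 3.1. (a) If $r_z(\tau)<\alpha\eta$ for some $z$, then $P(\mathcal E)\le\alpha$ by Markov's inequality, and coverage follows. Otherwise apply Lemma 4.1 with $\eta'=\alpha\eta$. The function $\phi^g-u$ has mean zero. By Chebyshev's inequality, with probability at least $1-\alpha$, either $\mathcal E$ fails or

$$|D(\beta)|\le C\big(\|\phi^g-u\|/\sqrt n+\bar B/n\big)\quad\text{and}\quad\|\phi^g-u\|\le\hat\sigma(\beta)+C\bar B/\sqrt n .$$

For large $K$ these imply (3.1) at $b=\beta$.

(b) Rescaling $(g,u)$ does not change the interval, so assume $\Lambda g=1$. Put $w=\|\phi^g-u\|/\sqrt n+B/n\le CB/\sqrt n$. Since $B\ge1/\Lambda(\tau)$, a small $c_\lambda$ forces $n$ to be large, and $P(\mathcal E^c)\le C/n$ by (C). Lemma 4.1 therefore shows that, with probability at least $1-\lambda$, the event $\mathcal E$ holds and

$$\hat A:=e^{-\beta}\hat\Lambda_1g\ge1/2,\qquad |D(\beta)|+\hat\sigma(\beta)/\sqrt n\le Cw,$$

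where $C$ may depend on $\lambda$.

Write $x=e^{\beta-b}-1$. Then $D(b)=D(\beta)+x\hat A$, and (4.1) gives $\hat\sigma(b)\le\hat\sigma(\beta)+C|x|B$. Thus (3.1) implies

$$|x|/2\le Cw+C|x|B/\sqrt n .$$

For small $c_\lambda$ this yields $|x|\le4Cw\le1/2$, and so $|b-\beta|\le8Cw$. The root corresponds to $x=-D(\beta)/\hat A>-1$. □

For the lower bound, let $\mathscr H$ be the set of mean-zero $h\in L_2(Q)$ orthogonal to $\mathscr U$. For such $h$ we have $E(h\mid Z,W)=k(W)$ with $Ek(W)=0$, and $k=0$ in the model $\mathscr Q_G$. Let $F_z$ be the distribution of $(X,\delta)$ given $Z=z$, and put

$$f_z(t,d)=E(h\mid X=t,\delta=d,Z=z),\qquad \dot y_z(t)=E(h\mathbf 1[X\ge t]\mid Z=z),$$

$$a_z^h(t)=f_z(t,1)-\dot y_z(t)/y_z(t).$$

Since $F_z(dt,1)=y_z\,d\Lambda_z$, Fubini's theorem gives

$$E(h\phi^g)=\int_0^\tau g\,(a_1^h-a_0^h)\,d\Lambda.\tag{4.2}$$

Under (C), $\|\dot y_z\|_\infty^2+\int(a_z^h)^2d\Lambda\le C\|h\|^2$. The next lemma turns an approximately proportional perturbation into a member of the model.

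**LEMMA 4.2.** *Assume (C). There are positive $\vartheta_0,C$, depending only on $\eta$, with the following property. If $h\in\mathscr H$, $b\in\mathbb R$ and $0<\vartheta\le\vartheta_0$ satisfy*

$$\|h\|^2+b^2+\int_0^\tau|a_1^h-a_0^h-b|\,d\Lambda\le \vartheta,$$

*then the model contains a $Q'$ with $\beta(Q')=\beta+b$ and $\int(\sqrt{dQ'}-\sqrt{dQ})^2\le C\vartheta$.*

PROOF. Write $a_z=a_z^h$. We repeatedly use $(1+x)_-\le x^2$. Distances between measures are in total variation unless stated otherwise.

*Step 1: the hazards.* By truncation and $L_1$ approximation, there is a continuous $\tilde a_0\ge-1$ with $\int|\tilde a_0-a_0|\,d\Lambda\le C\vartheta$. Define $1+\tilde a_1=e^b(1+\tilde a_0)$. Since

$$\tilde a_1=\tilde a_0+b+(e^b-1-b)+(e^b-1)\tilde a_0,$$

we have, for both arms,

$$\int|\tilde a_z-a_z|\,d\Lambda\le C\vartheta,\qquad \int|\tilde a_z|\,d\Lambda\le C\sqrt\vartheta.$$

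Put $d\Lambda'_z=(1+\tilde a_z)\,d\Lambda_z$. These hazards are continuous, $\Lambda_1'=e^{\beta+b}\Lambda_0'$, and $\Lambda_0'(\tau)>0$ for small $\vartheta_0$.

*Step 2: the outcome marginals.* On $[0,\tau)$ define $P_z^c(dt)=(1+f_z(t,0))_+F_z(dt,0)$. Set

$$H'_z(t)=1-\int_{[0,t)}e^{\Lambda_z'}\,dP_z^c,\qquad y_z'=e^{-\Lambda_z'}H_z',\qquad \bar y_z=y_z+\dot y_z .$$

Integration by parts and the identity $\int f_z\,dF_z=0$ give, respectively,

$$y_z'(t)=1-\int_0^ty_z'\,d\Lambda_z'-P_z^c[0,t),$$
$$\bar y_z(t)=1-\int_0^t(\bar y_z+y_za_z)\,d\Lambda_z-\int_{[0,t)}(1+f_z(x,0))\,F_z(dx,0).$$

Hence $\Delta=y_z'-\bar y_z$ satisfies

$$-\Delta(t)=\int_0^t\Delta\,d\Lambda_z'+\int_0^t\big(\dot y_z\tilde a_z+y_z(\tilde a_z-a_z)\big)d\Lambda_z+\int_{[0,t)}(1+f_z(x,0))_-F_z(dx,0).$$

The last two terms have total variation at most $C\vartheta$. Gronwall's inequality gives $\|\Delta\|_\infty\le C\vartheta$. In particular, $y_z'(\tau)>0$ for small $\vartheta_0$.

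Thus $H_z'$ is positive, nonincreasing and left continuous, with $H_z'(0)=1$. It equals $P(U'\ge t)$ for a censoring time $U'\le\tau$ with an atom at $\tau$. Let $F_z'$ be the outcome distribution generated by $U'$ and an independent survival time with cumulative hazard $\Lambda_z'$. It consists of $y_z'\,d\Lambda_z'$ on $\{\delta=1\}$, of $P_z^c$ on $\{\delta=0,X<\tau\}$, and of the mass $y_z'(\tau)$ at $(\tau,0)$. Comparing these three parts by the bounds just obtained shows that $F_z'$ is within $C\vartheta$ of $(1+f_z)F_z$.

*Step 3: the coupling.* Let $G'$ be $(1+k)_+G$, normalized. It is within $C\vartheta$ of $(1+k)G$, and it equals $G$ in the model $\mathscr Q_G$. Let $Q_z$ be the distribution of $(X,\delta,W)$ given $Z=z$, and put $\nu=(1+h)_+Q_z$. Its marginals $\nu_1,\nu_2$ are within $C\vartheta$ of $F_z'$ and $G'$.

We correct them by the rounding device of [1]. Let

$$t_1=\frac{d(\nu_1\wedge F_z')}{d\nu_1},\qquad t_2=\frac{d(\nu_2\wedge G')}{d\nu_2},\qquad \nu'=t_1t_2\,\nu .$$

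The marginals of $\nu'$ satisfy $\nu_1'\le F_z'$ and $\nu_2'\le G'$. Since $1-t_1t_2\le(1-t_1)+(1-t_2)$, the measure $\nu'$ is within $C\vartheta$ of $\nu$. Its mass is $1-d$ with $0\le d\le C\vartheta$. Define

$$Q_z'=\nu'+d^{-1}(F_z'-\nu_1')\otimes(G'-\nu_2'),$$

omitting the last term if $d=0$. This has marginals $F_z'$ and $G'$ and is within $C\vartheta$ of $\nu$.

The two arms, taken with probabilities $p_z$, define a $Q'$ in the model with parameter $\beta+b$. Finally, $|\sqrt{(1+h)_+}-1|\le|h|$ gives

$$\int\big(\sqrt{dQ_z'}-\sqrt{dQ_z}\big)^2\le2\int|dQ_z'-d\nu|+2\int h^2dQ_z\le C\vartheta .\qquad\square$$

PROOF OF THEOREM 2.1. Consider the convex subset of $L_1(\Lambda)$ given by

$$\mathscr K=\Big\{a_1^h-a_0^h+e:\ h\in\mathscr H,\ \|h\|\le n^{-1/2},\ \int|e|\,d\Lambda\le n^{-1}\Big\}.$$

By (4.2), its support function at $g\in L_\infty(\Lambda)$ is $\sigma(g)/\sqrt n+\|g\|_\infty/n$. Here we use a version of $g$ bounded by its essential supremum. By (2.1) this is at least $\omega_n\Lambda g$. The Hahn–Banach theorem shows that the constant function $\omega_n$ lies in the closure of $\mathscr K$. Hence some $h\in\mathscr H$ has

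$$\|h\|\le n^{-1/2},\qquad\int|a_1^h-a_0^h-\omega_n|\,d\Lambda\le2/n .$$

Recall that $\omega_n^2\le C/n$. For a small constant $\lambda>0$, apply Lemma 4.2 to $\lambda h$, with $b=\lambda\omega_n$ and $\vartheta=C\lambda/n$. We obtain $Q'$ with $\beta(Q')=\beta+\lambda\omega_n$. Subadditivity of the squared Hellinger distance gives

$$\sup_A|Q^n(A)-Q'^n(A)|\le C\sqrt\lambda .$$

Choose $\lambda$ so that the right side is below $\min(1/3,\,1/2-2\alpha)$. Under $Q$, an honest interval then contains both parameter values with probability exceeding $1/2$. So $L_n\ge\lambda\omega_n$. For any estimator, the probabilities under $Q$ and $Q'$ of an error of at least $\lambda\omega_n/2$ sum to at least $2/3$.

For the upper bound, take $g$ with $\Lambda g=1$ whose value in (2.1) is at most $2\omega_n$. Let $u$ be the projection of $\phi^g$ on $\mathscr U$. It is $E(\phi^g\mid Z,W)$ or $E(\phi^g\mid Z,W)-E(\phi^g\mid W)$, so it has a version with $B\le C\|g\|_\infty$. If $B\le c_{1/2}\sqrt n$, Proposition 3.1 gives $L_n\le C\omega_n$. Otherwise $\omega_n\ge cn^{-1/2}$. The same proposition with constant $g$ and $u=0$ then gives $L_n\le Cn^{-1/2}\le C\omega_n$ for $n\ge n_0$. □

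From here on, constants may depend on $Q$.

PROOF OF THEOREM 2.3. Work conditionally on $Z=0$. Put $S=e^{-\Lambda}$, $H(t)=P(U\ge t)$, $\psi=\int_0^\tau(g/y_0)\,dM$ and $\mu(W)=E(\psi\mid W)$. In both models $\sigma^2(g)\ge E(\psi-\mu(W))^2$. Since $U$ is independent of $(T,W)$ and $y_0=SH$,

$$\bar\psi:=E(\psi\mid T,W)=\mathbf 1[T\le\tau]\frac{g(T)}{S(T)}-\int_0^{T\wedge\tau}\frac gS\,d\Lambda .$$

The isometry gives $E\psi^2=\int g^2/(SH)\,d\Lambda$ and $E\bar\psi^2=\int g^2/S\,d\Lambda$. By orthogonality,

$$\sigma^2(g)\ge\int_0^\tau g^2(1-H)\,d\Lambda+E(\bar\psi-\mu(W))^2.\tag{4.3}$$

Suppose more generally that $1-H(t)\ge ct^q$ on $[0,\tau]$. Split $\Lambda g$ at $\epsilon<\min(1,\tau)$ and apply the Cauchy–Schwarz inequality on $[\epsilon,\tau]$. As $h_0$ is bounded,

$$|\Lambda g|\le C\big(\sigma(g)\,\Gamma(\epsilon)^{1/2}+\epsilon\|g\|_\infty\big),\qquad\Gamma(\epsilon)=1+\int_\epsilon^1t^{-q}\,dt.\tag{4.4}$$

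Taking $\epsilon=n^{-1/(q+1)}$ in (4.4) yields

$$\omega_n\ge\frac{c}{\max\{(n\Gamma(\epsilon))^{1/2},\,n\epsilon\}}\ge c\rho_n.\tag{4.5}$$

None of these constants involves $W$. The case $q=1$ and Theorem 2.1 finish the proof. □

PROOF OF THEOREM 2.2. By Theorem 2.1 it suffices to find the order of $\omega_n$.

*Lower bound in both models.* If $q=\kappa$, then (4.5) applies. Let $q=2\gamma$. We derive (4.4) from the second term in (4.3), which we denote by $d^2$, by a discrete Hardy inequality. Again work given $Z=0$, so that $V=\Lambda(T)$. The variable $1-V$ is the terminal value of the uncensored counting martingale, so

$$\Lambda g=E\big((1-V)\bar\psi\big).$$

For $k\ge1$ let $A_k=\{k-1<V^{-\gamma}\le k\}$ and $\mu_k=\int_{k-1}^k\mu(w)\,dw$. Then $P(A_k)\ge ck^{-1-1/\gamma}$. Also $|\bar\psi|$ and $|\mu_k|$ are at most $C\|g\|_\infty$.

On $A_k$, the conditional density of $W$ given $V$ is bounded below on $[k-1,k+1]$, uniformly in $k$. Jensen's inequality gives

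$$\sum_kE\Big(\mathbf 1_{A_k}\big((\bar\psi-\mu_k)^2+(\bar\psi-\mu_{k+1})^2\big)\Big)\le Cd^2,\tag{4.6}$$

and therefore

$$\sum_kk^{-1-1/\gamma}(\mu_{k+1}-\mu_k)^2\le Cd^2.\tag{4.7}$$

Put $l=\lceil\epsilon^{-\gamma}\rceil$ and

$$\tilde\psi=\mu_1+\sum_{k<l}(\mu_{k+1}-\mu_k)\mathbf 1[V^{-\gamma}>k],$$

which equals $\mu_{k\wedge l}$ on $A_k$. Note that $E(|1-V|;\,V^{-\gamma}>k)\le k^{-1/\gamma}$. From (4.6) we get

$$\big|E\big((1-V)(\bar\psi-\tilde\psi)\big)\big|\le Cd+C\epsilon\|g\|_\infty .$$

From $E(1-V)=0$ and (4.7) we get

$$\big|E\big((1-V)\tilde\psi\big)\big|\le\sum_{k<l}|\mu_{k+1}-\mu_k|\,k^{-1/\gamma}\le Cd\Big(\sum_{k<l}k^{1-1/\gamma}\Big)^{1/2}\le Cd\,\Gamma(\epsilon)^{1/2}.$$

Since $d\le\sigma(g)$, this proves (4.4), and hence (4.5).

*Upper bound in $\mathscr Q_G$.* Take $g=g_\epsilon$ with $\epsilon\le\tau/2$, so that $\Lambda g\asymp1$. Work given $Z=z$, and put $S_z=e^{-\Lambda_z}$. Up to an additive constant, $\phi^g$ is $(2z-1)e^{-\beta z}/p_z$ times

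$$\chi_\epsilon=\frac{\delta g(X)}{y_z(X)}+\int_X^\tau\frac g{y_z}\,d\Lambda_z .$$

Its uncensored counterpart is $\bar\chi_\epsilon(T)$, where $\bar\chi_\epsilon(t)=0$ for $t>\epsilon$ and

$$\bar\chi_\epsilon(t)=\frac{g(t)}{S_z(t)}+\int_t^\epsilon\frac g{S_z}\,d\Lambda_z=\frac1{\epsilon^{2}}\int_t^\epsilon\frac{dx}{S_z(x)},\qquad t\le\epsilon .$$

We have $P(U\le\epsilon)\le C\epsilon^q$. Treating the cases $U>\epsilon$ and $U\le\epsilon$ separately gives

$$|\chi_\epsilon-\bar\chi_\epsilon(T)|\le C\big(\epsilon^{q-1}\mathbf 1[T\le\epsilon]+\epsilon^{-1}\mathbf 1[T\vee U\le\epsilon]+\mathbf 1[U\le\epsilon]\big).$$

Write $\bar\chi_\epsilon(T)=\theta_\epsilon(V^{-\gamma})$, where $\theta_\epsilon(w)=0$ for $w\le w_\epsilon:=\Lambda_z(\epsilon)^{-\gamma}\asymp\epsilon^{-\gamma}$. This function is continuous. Since $h_0$ is bounded below,

$$|\theta_\epsilon'(w)|\le C\epsilon^{-2}w^{-1-1/\gamma}\le C\epsilon^{\gamma-1},\qquad w>w_\epsilon.\tag{4.8}$$

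As $q/2\le\min(q,\gamma)$, the residual $\Delta_\epsilon=\chi_\epsilon-\theta_\epsilon(W)$ satisfies

$$|\Delta_\epsilon|\le C\Big(\epsilon^{-1}\mathbf 1[T\vee U\le\epsilon]+\mathbf 1[U\le\epsilon]+\epsilon^{q/2-1}(1+|\xi|)\mathbf 1\big[V^{-\gamma}+|\xi|\ge w_\epsilon\big]\Big).\tag{4.9}$$

The first event has probability at most $C\epsilon^{1+q}$. The last event requires $V^{-\gamma}\ge w_\epsilon/2$ or $|\xi|\ge w_\epsilon/2$, so the integral of $(1+|\xi|)^2$ over it is at most $C\epsilon$. Hence

$$E\Delta_\epsilon^2\le C\epsilon^{q-1}.$$

For $q=1$ we average over scales. Multiply the middle term of (4.9) by $(\tau/\epsilon)^{1/2}\ge1$. Along $\epsilon=\epsilon_i$, each of the three terms then has a geometrically increasing coefficient and a bounded second moment. For geometrically increasing $x_i>0$ and arbitrary events $E_i$,

$$\Big(\sum_{i\le k}x_i\mathbf 1_{E_i}\Big)^2\le C\sum_{i\le k}x_i^2\mathbf 1_{E_i}.$$

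Therefore $E\big(k^{-1}\sum_{i\le k}\Delta_{\epsilon_i}\big)^2\le C/k$.

Now choose a weight $g^{(n)}$ of level $k_n$ as follows:

- for $q<1$, take $g_{\epsilon_1}$;
- for $q=1$, take $\bar g_{k_n}$ with $2^{k_n}\asymp n^{1/4}$;
- for $q>1$, take $g_{\epsilon_{k_n}}$ with $2^{k_n}\asymp n^{1/(q+1)}$.

Restore the constants and factors in each arm, and average over scales when $q=1$. This gives a function $\Theta_n(Z,W)$ with

$$\|\phi^{g^{(n)}}-\Theta_n\|\le C\sqrt n\,\rho_n,\qquad \|g^{(n)}\|_\infty\le C2^{k_n}\le Cn\rho_n.\tag{4.10}$$

Centering $\Theta_n$ can only reduce the first norm. As $\Lambda g^{(n)}\asymp1$, we obtain $\omega_n\le C\rho_n$. This proves (a).

*The model $\mathscr Q$.* If $\beta=0$, the functions $\theta_\epsilon$ and the additive constants agree in the two arms. Also $(2Z-1)/p_Z=(Z-p_1)/(p_0p_1)$. So $\Theta_n\in\mathscr U$, and (4.10) applies again.

If $\beta\ne0$, use the Weibull shape score $\dot\ell(V)=1+(1-V)\log V$. It is square integrable with mean zero, and $E(\dot\ell(V)\mid V\ge x)=-x\log x$. Since $Z$ is independent of $(V,W)$, the function $h=E(\dot\ell(V)\mid O)$ belongs to $\mathscr H$. We find $a_z^h=1+\log\Lambda_z$, so $a_1^h-a_0^h=\beta$. By (4.2), $|\beta\,\Lambda g|\le\|h\|\,\sigma(g)$. Hence $\omega_n\asymp n^{-1/2}$. □

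PROOF OF THEOREM 3.1. Honesty follows from Proposition 3.1(a), applied conditionally on the first two parts.

With probability tending to one, $\mathcal E$ holds in every part. The probability that some stratum is empty in the first part is at most $2m\exp(-c\log^2n)\to0$. Lemma 4.1 with $g=1$ gives $\tilde\beta-\beta=O_p(n^{-1/2})$. We may therefore restrict the first part to an event, of probability arbitrarily near one, on which $\mathcal E$ holds and $|\tilde\beta-\beta|\le Cn^{-1/2}$. By (4.1), every pair $(g,u_g)$ of level $k$ then has $B\le C2^k$.

For large $n$, the weight $g^{(n)}$ of (4.10) is a candidate. Write $\phi=\phi^{g^{(n)}}$. Considering $\xi\in[-1,0]$ shows that the density of $W$ is at least $cw^{-1-1/\gamma}$ for $w\ge\min_z\Lambda_z(\tau)^{-\gamma}$. By (4.8), the oscillation of $\Theta_n$ on any stratum is thus at most

$$C4^{k_n}/m\le C2^{k_n}/\sqrt n\le C\sqrt n\,\rho_n .$$

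Consequently $E\operatorname{Var}(\phi\mid\text{stratum})\le Cn\rho_n^2$.

Condition on the stratum labels of the first part, with no stratum empty. The sample stratum means of $\phi$ then estimate the population means with integrated mean squared error at most $E\operatorname{Var}(\phi\mid\text{stratum})$. By Lemma 4.1 and (4.1), replacing $\phi$ by $\hat\phi^{g^{(n)}}_{\tilde\beta}$ changes them uniformly by $O_p(2^{k_n}/\sqrt n)$. Centering can only reduce the distance to $\phi$. Hence

$$\|\phi-u_{g^{(n)}}\|=O_p(\sqrt n\,\rho_n).\tag{4.11}$$

For a candidate $g$ of level $k$, let $e_g=\big|\hat\sigma(\tilde\beta)-\|\phi^g-u_g\|\big|\mathbf 1_{\mathcal E}$, computed on the second part. Given the first part, Lemma 4.1 and (4.1) yield $Ee_g\le C2^k/\sqrt n$. With (4.11), this shows that the minimum in step 2 is $O_p(\rho_n)$.

Fix a large $A$. When this minimum is at most $A\rho_n$, the chosen weight has $2^k\le An\rho_n$ and $\hat\sigma(\tilde\beta)\le A\sqrt n\rho_n$. By summing a geometric series, the sum of $e_g$ over all candidates with $2^k\le An\rho_n$ has conditional mean at most $CA\sqrt n\rho_n$. Therefore the chosen pair satisfies

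$$\|\phi^{\hat g}-u_{\hat g}\|/\sqrt n+B/n=O_p(\rho_n).$$

All candidates have $\Lambda g\ge c$ and $B\le C\sqrt n/\log^2n$. Proposition 3.1(b), applied to the third part, gives $|\hat I_n|=O_p(\rho_n)$. It also shows that the root exists with probability tending to one.

Both of these conclusions are preserved under contiguity. The root belongs to $\hat I_n$ and does not depend on $\alpha$. By honesty, $|\hat\beta_n-\beta(Q_n)|\le|\hat I_n|$ with $Q_n^n$-probability at least $1-\alpha-o(1)$. As $\alpha$ is arbitrary, the assertions about $\hat\beta_n$ follow. □

PROOF OF PROPOSITION 2.1. Write $u_j=u(Z_j,W_j)$. The EL weights satisfy $n\pi_{nj}=1/(1+\zeta_n^\top u_j)$, where

$$\zeta_n=(Euu^\top)^{-1}\mathbb P_nu+o_p(n^{-1/2}),\qquad\max_j|\zeta_n^\top u_j|=o_p(1);$$

see [10, Chapter 11]. It follows that $n^{-1}\sum_j|n\pi_{nj}-1+\zeta_n^\top u_j|=O_p(n^{-1})$. Uniformly over the indicators $f$ of $\{Z=z,X\ge t\}$ and $\{Z=z,X\le t,\delta=1\}$, the Glivenko–Cantelli theorem then gives

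$$\sum_j\pi_{nj}f(O_j)=\mathbb P_nf-\zeta_n^\top E(uf)+o_p(n^{-1/2}).$$

The weighted Cox score is built from these processes by smooth pointwise operations and the map $(A_1,A_2)\mapsto\int A_1\,dA_2$. This map is Hadamard differentiable on integrators of uniformly bounded variation [13, Lemma 20.10]. By the delta method, the score at $\beta$ is

$$J\big(\mathbb P_n\phi^{g_*}-\zeta_n^\top E(u\phi^{g_*})\big)+o_p(n^{-1/2}).$$

Its derivative tends to $-J$ in probability, uniformly on shrinking neighborhoods of $\beta$. Concavity of the criterion gives the stated normal limit, and the inequality holds because $u$ is a function of $(Z,W)$.

In Example 2.1, suppose $\sigma(g_*)=0$ in $\mathscr Q_G$. Letting $\epsilon\to0$ in (4.4) would give $\Lambda g_*=0$, whereas $\Lambda g_*=1$. So the bound is positive.

Finally, as $s\to\infty$, the total variation distance between the distribution of $(V,W)$ and the product of its marginals tends to zero. The function $\phi^{g_*}$ is bounded, does not depend on $s$, and has mean zero given $Z$. Hence

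$$\|E(\phi^{g_*}\mid Z,W)\|^2=E\big(\phi^{g_*}E(\phi^{g_*}\mid Z,W)\big)\to0,$$

and the bound tends to $\|\phi^{g_*}\|^2=1/J$. □
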